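# Polynomial inapproximability of Bulk-Robust Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract** Bulk-Robust Shortest Path asks for a cheapest edge set that connects two terminals after the failure of any one of $m$ listed edge sets. We study it on undirected $n$-vertex graphs, with parallel edges allowed and no bound on the size of the failing sets. We prove that approximating it within $n^{1/2-\epsilon}$ is NP-hard, even on instances of size polynomial in $n$. Under the Exponential Time Hypothesis we rule out every ratio of the form $n^{1-\epsilon}m^{o(1)}$. The latter exponent is optimal, since randomized rounding gives an $O(n+\log m)$-approximation. For some constant $c>0$, we deduce NP-hardness within $n^c$ for simple graphs with unit weights. The same holds for vertex-connectivity survivable network design and for rooted edge-connectivity in directed graphs, both with unbounded requirements. The reductions are deterministic and do not use the PCP theorem.

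## 1 Introduction

This paper studies how well a single connection can be protected against correlated failures. We work in the Bulk-Robust model of Adjiashvili, Stiller and Zenklusen [2], in which the sets of resources that may fail together are listed in the input.

An instance $J$ of *Bulk-Robust Shortest Path* consists of a graph $G=(V,E)$, terminals $s,t\in V$, weights $w:E\to\mathbb Z_{\ge0}$ and a family $\Omega=\{F_1,\dots,F_m\}$ of *interdiction sets* $F_i\subseteq E$. The task is to compute

$$\mathrm{OPT}(J)=\min\{w(X): X\subseteq E,\ X\setminus F\text{ contains an $s$–$t$ path for all }F\in\Omega\}.$$

We write $n=|V|$. As in [2], graphs may have parallel edges. The *width* of the instance is $k=\max_i|F_i|$.

### 1.1 Motivation

The model is meant for events that disable many components at once, such as the loss of a controller or a cascade. These events produce instances of large width. For spanning trees large width does no harm: an $O(\log n+\log m)$-approximation exists for all instances [2]. For paths, the logarithmic guarantee of [2] requires constant width.

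It is therefore natural to ask how well paths can be approximated when the width is unrestricted. For directed graphs, a lower bound of $2^{\log^{1-\epsilon}n}$ is shown in [2], under an assumption stronger than $\mathrm P\ne\mathrm{NP}$. This leaves room for an $n^{o(1)}$-approximation. The bound is inherited from Label Cover, as are similar bounds for several other network design problems. Making it polynomial along the same route leads to the sliding scale conjecture [4].

We take a different route, which uses the freedom to choose the surviving graph separately in each scenario.

### 1.2 Contribution

All results below concern instances of unrestricted width, and $\epsilon>0$ is an arbitrary constant.

**NP-hardness.** We show that Bulk-Robust Shortest Path is NP-hard to approximate within $n^{1/2-\epsilon}$ on undirected graphs with parallel edges (Theorem 7). The hard instances have size polynomial in $n$, so the gap is a fixed power of the input size. With a smaller exponent, the result also holds for simple graphs with unit weights (Corollary 8).

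**A tight bound in the number of vertices.** Assuming the Exponential Time Hypothesis (ETH), no polynomial algorithm attains a ratio of $n^{1-\epsilon}|J|^{o(1)}$, where $|J|$ is the input size (Theorem 10). Here too the hard instances use parallel edges. Standard randomized rounding attains $O(n+\log m)$ (Proposition 1), and the term $\log m$ is necessary by [2]. Both terms of this guarantee are thus essentially optimal.

**Survivable network design.** Known gadgets transfer the NP-hardness to two classical problems. For some $c>0$, vertex-connectivity survivable network design and rooted edge-connectivity in directed graphs are NP-hard to approximate within $n^c$, when the requirements are part of the input (Theorem 11).

**Techniques.** We first show that scenarios can force many different edges to be bought together, as if they shared a label. For NP-hardness, an $s$–$t$ path then spells out a witness bit by bit, and pays for two fingerprints of every prefix. The scenario chooses the two fingerprint functions independently.

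A cheap solution pays for only a short list of values under each function. Few vectors appear in many of these lists, and for most pairs of functions the path cannot leave the neighborhood of these few vectors. On such a small set the fingerprints make no errors, so the path can reach $t$ only if a true witness exists.

### 1.3 Related work

Algorithmic work on Bulk-Robust network design has concentrated on small width. Adjiashvili [1] gave an $O(k^2)$-approximation for planar graphs. Chekuri and Jain [7] gave an $\tilde O(k^2\log^2n)$-approximation, in time $n^{O(k)}$, for general graphs and many terminal pairs.

The closest lower bounds are those of [2] and of Khodaverdian, Weitz, Wu and Yosef [18]. The directed bound in [2] rests on the hardness of Directed Steiner Forest, due to Dodis and Khanna [11]. The paper [18] treats Steiner problems in graphs that change over time. Its main result implies that the trivial ratio $m$ is optimal for each fixed $m$, also in undirected graphs, and it asks for better bounds in terms of $n$. To our knowledge, no lower bound of the form $n^{\Omega(1)}$ has been published for these problems.

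For vertex-connectivity survivable network design, Kortsarz, Krauthgamer and Lee [19] proved a lower bound of $2^{\log^{1-\epsilon}n}$, unless NP has quasi-polynomial algorithms. Chakraborty, Chuzhoy and Khanna [6] proved bounds polynomial in the largest requirement. Cheriyan, Laekhanukit, Naves and Vetta [8] obtained results of both kinds for rooted problems. Our gadgets in Sect. 5 follow the padding constructions of [8,19].

Our intermediate problem is a variant of Minimum Label Path [16] and a special case of Minimum Monotone Satisfying Assignment. For the latter, see [10] for almost polynomial NP-hardness, [9] for polynomial hardness under average-case conjectures, and [15] for the parameterized setting. Polynomial hardness has recently been established for the closest vector and nearest codeword problems; see Gao's account [14] of a reduction by Song. We do not use these results.

Several of our tools are classical. We linearize quadratic equations as in [3], bound lists by a Johnson-type count, and use universal and two-level hashing [5,13]. In Sect. 4 we read a low-degree extension along lines through one common random point, an idea of Lapidot and Shamir [20] and Feige and Lovász [12].

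### 1.4 Preliminaries and notation

We write $[r]=\{1,\dots,r\}$, and $\log$ has base 2. ETH [17] states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. Our lower bounds extend to randomized algorithms under the randomized forms of the assumptions. They also extend to directed graphs, because replacing every edge by two opposite arcs that fail together changes the optimum by a factor of at most two.

Infeasible instances have optimum $\infty$. They can be recognized in polynomial time, so a gap reduction may output them in the negative case.

We use two standard families of hash functions. Let $\mathbb K$ be a finite field of characteristic two, and let $\rho:\mathbb K\to D$ be a surjective $\mathbb F_2$-linear map.

- A *linear hash function* is a map $y\mapsto\rho(\alpha y)$ with $\alpha\in\mathbb K$. For uniform $\alpha$, two distinct inputs collide with probability $1/|D|$.
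- A *hash function of degree $p$* is a map $y\mapsto\rho(f(y))$, where $f$ is a polynomial over $\mathbb K$ of degree at most $p$. For uniform $f$, any $p+1$ distinct inputs have independent uniform images.

All fields can be constructed by exhaustive search within our time bounds.

The following upper bound is routine. We record it because Sect. 4 matches it.

**Proposition 1** *Bulk-Robust Shortest Path has a randomized $O(n+\log m)$-approximation algorithm with expected polynomial running time.*

*Proof* Minimize $\sum_e w(e)x_e$ over $x\ge0$ subject to $x(\delta(U)\setminus F)\ge1$ for all $F\in\Omega$ and all $U\subseteq V$ with $s\in U$, $t\notin U$. These constraints can be separated by minimum cut computations. Let $\beta=\ln(4m2^n)$, and take each edge independently with probability $\min\{1,\beta x_e\}$.

Each set $\delta(U)\setminus F$ is missed with probability at most $e^{-\beta}$, so the result is feasible with probability at least $3/4$. Its weight is at most $2\beta$ times the LP value with probability at least $1/2$. Repeat until both conditions hold. □

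Section 2 introduces the intermediate problem. Sections 3 and 4 prove the two lower bounds and are independent of each other. Section 5 treats survivable network design, and Sect. 6 lists open problems.

## 2 From labels to interdiction sets

In Bulk-Robust Shortest Path, a purchased edge is useful at only one place in the graph. Reductions are easier to design when one purchase can open many places.

**Definition 2** A *labeled instance* $I$ consists of a finite set $\mathcal L$ of *labels* with positive integer costs $c$, and a family of undirected graphs $H_\omega$, each with terminals $s$ and $t$. The edges of these graphs are called *links*. Each link is either *free* or carries a possibly empty set $S\subseteq\mathcal L$.

Given $Y\subseteq\mathcal L$, a link is *open* if it is free or its set meets $Y$. The set $Y$ is *feasible* if every $H_\omega$ has an $s$–$t$ path of open links. The minimum cost of a feasible set is $\mathrm{opt}(I)$.

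To remove the labels, we route each link through several positions chosen by the scenario. A solution that has paid for a link at only a small fraction of the positions is then unlikely to get through. The number of vertices will not depend on the number of labels or of graphs.

**Lemma 3** *Let $I$ be a labeled instance with $M$ graphs, each having at most $W$ links. Let $r,\theta$ be positive integers with $\theta^r\ge W$. In time polynomial in $|I|$, $r$ and $W^r$ one can construct an undirected instance $J$ of Bulk-Robust Shortest Path with $(2r+2)W+2$ vertices such that*

$$\frac{W\cdot\mathrm{opt}(I)}{2\theta\ln(4MW)}\ \le\ \mathrm{OPT}(J)\ \le\ rW\cdot\mathrm{opt}(I).$$

*Every weight in $J$ is zero or the cost of a label.*

*Proof* After deleting isolated nonterminals, we may draw all graphs $H_\omega$ on a common set of $2W+2$ vertices, with common terminals. For every $(j,a)\in[r]\times\mathbb Z_W$ add two new vertices, called the *slot* $(j,a)$. Join them by parallel edges $e(j,a,\xi)$ of weight $c(\xi)$, one for each $\xi\in\mathcal L$. Finally, join every pair of vertices by an edge of weight zero.

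Number the links of each $H_\omega$ by distinct elements of $\mathbb Z_W$. There is one scenario for each $\omega$ and each $\gamma\in\mathbb Z_W^r$. In this scenario the following edges survive, and all others fail.

- For each free link of $H_\omega$, the zero-weight edge between its ends survives.
- For each other link, with number $i$ and set $S$, the edges $e(j,i+\gamma_j,\xi)$ with $j\in[r]$ and $\xi\in S$ survive. So do $r+1$ zero-weight edges that connect these $r$ slots in series between the ends of the link.

Different links use different slots. The surviving graph is therefore $H_\omega$, with each non-free link replaced by a series of $r$ bundles of parallel edges.

Let $Y$ be feasible for $I$. The zero-weight edges, together with all $e(j,a,\xi)$ with $\xi\in Y$, form a feasible solution of $J$ of weight $rW\cdot c(Y)$. This proves the upper bound.

For the lower bound, let $X$ be feasible for $J$ and put

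$$x_\xi=\frac1W\,\bigl|\{(j,a): e(j,a,\xi)\in X\}\bigr|.$$

Then $\sum_\xi c(\xi)x_\xi=w(X)/W$. Call a non-free link *light* if its set satisfies $x(S)<1/\theta$, and call all other links *heavy*.

Fix $\omega$ and choose $\gamma$ uniformly. The $j$-th slot of a light link contains a surviving edge of $X$ with probability at most $x(S)<1/\theta$, independently for different $j$. So the link can be traversed in $X$ with probability less than $\theta^{-r}\le1/W$. For some $\gamma$, then, no light link can be traversed. Since $X$ is feasible, the heavy links of $H_\omega$ connect $s$ and $t$.

Now put each label $\xi$ into $Y$ independently with probability $\min\{1,x_\xi\theta\ln(4MW)\}$. A heavy link is closed with probability at most $1/(4MW)$, so $Y$ is feasible with probability at least $3/4$. With probability at least $1/2$ its cost is at most $2\theta\ln(4MW)\,w(X)/W$. Some outcome has both properties. □

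## 3 NP-hardness of Bulk-Robust Shortest Path

We reduce from the NP-complete problem of deciding whether a system of quadratic equations over $\mathbb F_2$,

$$\sum_{0\le i,j<u}A_{e,i,j}\,x_ix_j=b_e\qquad(0\le e<u'),$$

has a solution. Put $N=u+u^2$. By adding unused unknowns, we may assume that $u'\le N$ and that $N$ exceeds any given constant.

### 3.1 Fingerprints and short lists

Write a vector $z\in\mathbb F_2^N$ as $z=((x_i),(x_{ij}))$, where $x_{ij}$ is meant to equal $x_ix_j$. Define the polynomials

$$P_z(T)=\sum_i x_iT^i,\qquad Q_z(T)=\sum_{i,j}x_{ij}T^{i+uj},$$

$$E_z(T)=\sum_e\Bigl(\sum_{i,j}A_{e,i,j}x_{ij}\Bigr)T^e,\qquad B(T)=\sum_e b_eT^e.$$

Let $q$ be a power of two and let $\Sigma=\mathbb F_q^4$. The *fingerprint* of $z$ at $\lambda\in\mathbb F_q$ is

$$h_\lambda(z)=\bigl(P_z(\lambda),\,P_z(\lambda^u),\,Q_z(\lambda),\,E_z(\lambda)\bigr)\in\Sigma.$$

The map $h_\lambda$ is $\mathbb F_2$-linear. We call $(y_1,y_2,y_3,y_4)\in\Sigma$ *$\lambda$-accepting* if $y_1y_2=y_3$ and $y_4=B(\lambda)$.

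**Lemma 4** *The fingerprints have the following properties.*

*(i) If $z\ne z'$, then $h_\lambda(z)=h_\lambda(z')$ for at most $N$ values of $\lambda$.*

*(ii) If the system is solvable, there is a vector $z$ such that $h_\lambda(z)$ is $\lambda$-accepting for all $\lambda$.*

*(iii) If the system is unsolvable, then for every $z$ the fingerprint $h_\lambda(z)$ is $\lambda$-accepting for at most $N$ values of $\lambda$.*

*Proof* All the polynomials above, and also $P_z(T)P_z(T^u)$, have degree less than $N$. Part (i) holds because $P_z$ and $Q_z$ determine $z$. The identity $P_z(T)P_z(T^u)=Q_z(T)$ says that $x_{ij}=x_ix_j$ for all $i,j$. Given this, the identity $E_z=B$ says that $x$ solves the system. This proves (ii). If the system is unsolvable, one of the two identities fails, which proves (iii). □

Suppose that a list $Y_\lambda\subseteq\Sigma$ is given for every $\lambda$. We say that $z$ is *listed at $\lambda$* if $h_\lambda(z)\in Y_\lambda$. Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb F_2^N$.

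The next lemma is the core of the reduction. It confines every walk in the hypercube that starts at $0$ and moves on only from vectors listed at two random places.

**Lemma 5** *Assume that the system is unsolvable. Let $\ell$ be a positive integer with $q\ge10^5N^3\ell^4$, and let the lists $Y_\lambda$ have average size at most $\ell$. Then, for at least half of the pairs $(\lambda,\mu)\in\mathbb F_q^2$, we have $|Y_\lambda|,|Y_\mu|\le10\ell$, and there is a set $Z\subseteq\mathbb F_2^N$ such that*

*(a) $0\in Z$ and $|Z|\le20N\ell$;*

*(b) if $z\in Z$ is listed at both $\lambda$ and $\mu$, then $z+e_i\in Z$ for all $i\in[N]$;*

*(c) $h_\lambda$ and $h_\mu$ are injective on $Z$;*

*(d) no fingerprint $h_\lambda(z)$ with $z\in Z$ is $\lambda$-accepting.*

*Proof* Let $f(z)$ be the fraction of values $\lambda$ at which $z$ is listed. Consider any set $C$ of at most $60N\ell^2$ vectors. By Lemma 4(i), the expected number of pairs in $C$ that collide under a random $h_\lambda$ is at most

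$$\frac{|C|^2N}{2q}\le\frac1{50}.\tag{1}$$

The number of vectors of $C$ listed at $\lambda$ is at most $|Y_\lambda|$ plus the number of colliding pairs, since $j\le1+\binom j2$ for all $j\ge0$. Taking expectations gives

$$\sum_{z\in C}f(z)\le\ell+\frac1{50}<2\ell.\tag{2}$$

Call $z$ *popular* if $f(z)\ge1/(20\ell)$. A set of $40\ell^2$ popular vectors would violate (2), so there are fewer than $40\ell^2$ of them.

From now on, let $C$ consist of all vectors within Hamming distance one of $0$ or of a popular vector. Then $|C|\le40(N+1)\ell^2\le60N\ell^2$. Note that $C$ is fixed before $\lambda$ and $\mu$ are chosen. For independent uniform $\lambda$ and $\mu$, we bound the probabilities of four events.

- One of $Y_\lambda,Y_\mu$ has more than $10\ell$ elements. By Markov's inequality, the probability is at most $2/10$.
- One of $h_\lambda,h_\mu$ is not injective on $C$. By (1), the probability is at most $2/50$.
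- Some $h_\lambda(z)$ with $z\in C$ is $\lambda$-accepting. By Lemma 4(iii), the probability is at most $|C|N/q\le1/50$.
- Some unpopular $z\in C$ is listed at both $\lambda$ and $\mu$. By (2), the probability is at most
$$\sum_{z\in C\text{ unpopular}}f(z)^2\le\frac1{20\ell}\cdot2\ell=\frac1{10}.$$

These bounds sum to less than $1/2$. Suppose that none of the events occurs. Let $Z$ consist of $0$ and of all vectors within distance one of a popular vector that is listed at both $\lambda$ and $\mu$.

Then $Z\subseteq C$, which gives (c) and (d). By injectivity, at most $10\ell$ popular vectors are listed at $\lambda$. Hence $|Z|\le1+10(N+1)\ell\le20N\ell$, which gives (a). Finally, a vector of $Z$ that is listed at both places is popular, because the fourth event does not occur. This gives (b). □

### 3.2 The reduction

We build a labeled instance in which an $s$–$t$ path describes a walk in the hypercube. A vertex could store both fingerprints of the current vector. To obtain the exponent $1/2$, it stores only a short hash of them.

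Fix an integer $p\ge4$ and assume that $N$ is sufficiently large in terms of $p$. Let $\theta$ be the smallest power of two with $\theta\ge N^2$, and set

$$\ell=\theta^{p-1},\qquad q=\theta^{4p},\qquad R=p^2.$$

Then $q\ge10^5N^3\ell^4$, as Lemma 5 requires.

**Labels.** There is a *single label* $(\lambda,y)$ of cost $q$ for each $\lambda\in\mathbb F_q$ and $y\in\Sigma$. There is a *pair label* $(\lambda,\mu,\sigma)$ of cost $1$ for each $\lambda,\mu\in\mathbb F_q$ and $\sigma\in\Sigma^2$.

**Names.** Let $D$ be an $\mathbb F_2$-vector space with $\theta$ elements, and identify $\Sigma$ additively with $\mathbb F_{q^4}$. There is one graph $H_\omega$ for every tuple

$$\omega=(\lambda,\mu,\varphi_0,\dots,\varphi_{R-1},\psi_0,\dots,\psi_{R-1}),$$

where $\lambda,\mu\in\mathbb F_q$ and the $\varphi_j,\psi_j:\Sigma\to D$ are linear hash functions. Their subscripts are read modulo $R$.

Fix $\omega$ and write $h(z)=(h_\lambda(z),h_\mu(z))$. For $\sigma=(y,y')\in\Sigma^2$ define

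$$d_j(\sigma)=(\varphi_j(y),\psi_j(y'))\in D^2,\qquad \nu_j(\sigma)=\bigl(d_j(\sigma),\dots,d_{j+p-1}(\sigma)\bigr).$$

We call $\nu_j(\sigma)$ the *$j$-th name* of $\sigma$. Names are $\mathbb F_2$-linear in $\sigma$, and $\nu_R=\nu_0$.

**Graphs.** The graph $H_\omega$ has *nodes* $(i,j,a)$ with $0\le i\le N$, $0\le j\le R$ and $a\in(D^2)^p$. Such a node lies in *column* $j$ of *block* $i$.

For each $i$, each $j<R$ and each word $b=(b_0,\dots,b_p)\in(D^2)^{p+1}$, join the node $(i,j,(b_0,\dots,b_{p-1}))$ to the node $(i,j+1,(b_1,\dots,b_p))$ by a new path of three links. We call this path a *step*. Its links carry, respectively,

1. the labels $(\lambda,\mu,\sigma)$ with $(d_j(\sigma),\dots,d_{j+p}(\sigma))=b$;
2. the labels $(\lambda,y)$ for which $\varphi_j(y),\dots,\varphi_{j+p-1}(y)$ are the first components of $b_0,\dots,b_{p-1}$;
3. the labels $(\mu,y)$ for which $\psi_j(y),\dots,\psi_{j+p-1}(y)$ are the second components of $b_0,\dots,b_{p-1}$.

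The blocks are connected by *junctions*. Junction $0$ is a free link from $s$ to $(0,0,0)$. For $i\in[N]$, junction $i$ has two free links at each node $(i-1,R,a)$. One goes to $(i,0,a)$. The other, called a *flip*, goes to $(i,0,a+\nu_0(h(e_i)))$.

Finally, each node $(N,R,a)$ is joined to $t$. This link carries the labels $(\lambda,\mu,\sigma)$ for which $\nu_0(\sigma)=a$ and the first component of $\sigma$ is $\lambda$-accepting.

This completes the instance $I$. It has $M=q^{2+8R}$ graphs, and the number of links in each is at most

$$3(N+1)R\,\theta^{2p+2}+(2N+1)\theta^{2p}+1\ \le\ W:=\theta^{2p+3}.$$

**Lemma 6** *If the system is solvable, then $\mathrm{opt}(I)\le2(N+1)q^2$. Otherwise $\mathrm{opt}(I)>\ell q^2$.*

*Proof* Suppose that the system is solvable, and take $z$ from Lemma 4(ii). For $0\le i\le N$, let $z^i$ agree with $z$ in the first $i$ coordinates and be zero elsewhere. Buy the labels $(\lambda,h_\lambda(z^i))$ and $(\lambda,\mu,(h_\lambda(z^i),h_\mu(z^i)))$ for all $\lambda,\mu,i$. Their cost is at most $2(N+1)q^2$. In every $H_\omega$, the nodes $(i,j,\nu_j(h(z^i)))$ lie on an open $s$–$t$ path.

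Now suppose that the system is unsolvable, and let $Y$ be a set of labels of cost at most $\ell q^2$. We find a graph $H_\omega$ with no open $s$–$t$ path.

*Choice of $\lambda$ and $\mu$.* Put $Y_\lambda=\{y:(\lambda,y)\in Y\}$ and $Y_{\lambda\mu}=\{\sigma:(\lambda,\mu,\sigma)\in Y\}$. Lists of both kinds have average size at most $\ell$. By Markov's inequality, we can fix a pair $(\lambda,\mu)$ and a set $Z$ as in Lemma 5 such that also $|Y_{\lambda\mu}|\le10\ell$.

*Choice of the hash functions.* We claim that they can be chosen with the following two properties.

(P1) If $\sigma\in Y_{\lambda\mu}$ and $z\in Z$ satisfy $\nu_j(\sigma)=\nu_j(h(z))$ for some $j$, then $\sigma=h(z)$.

(P2) Let $z\in Z$. If for every $j$ some $y\in Y_\lambda$ agrees with $h_\lambda(z)$ under all of $\varphi_j,\dots,\varphi_{j+p-1}$, then $z$ is listed at $\lambda$. The same holds for $\mu$ and the functions $\psi_j$.

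Choose all the functions independently and uniformly. For (P1), fix $j$ and $\sigma\ne h(z)$. The names coincide with probability $\theta^{-2p}$ if $\sigma$ and $h(z)$ differ in both components, and with probability $\theta^{-p}$ otherwise. By Lemma 5(c), for each $\sigma$ the second case occurs for at most two vectors $z\in Z$. Hence (P1) fails with probability at most

$$R\cdot10\ell\left(\frac{20N\ell}{\theta^{2p}}+\frac2{\theta^p}\right)=R\left(\frac{200N}{\theta^2}+\frac{20}\theta\right).$$

For (P2), let $z\in Z$ be not listed at $\lambda$. For a fixed $j$, a suitable $y$ exists with probability at most $10\ell\theta^{-p}=10/\theta$. These events are independent for $j=0,p,\dots,(p-1)p$. The same applies to $\mu$, so (P2) fails with probability at most

$$2\cdot20N\ell\,(10/\theta)^p=40\cdot10^pN/\theta.$$

Since $\theta\ge N^2$, both bounds tend to zero as $N$ grows. This proves the claim and fixes $\omega$.

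*No open path exists.* Suppose that $H_\omega$ has a simple open $s$–$t$ path. The graph is undirected, so the path may move back and forth between columns and blocks. It traverses completely every step that it enters, because the inner vertices of a step have degree two.

Follow the path and maintain a vector $z$. Start with $z=0$, and add $e_i$ whenever the path uses a flip of junction $i$, in either direction. We show by induction that at every visited node $(i,j,a)$,

$$z\in Z\qquad\text{and}\qquad a=\nu_j(h(z)).\tag{3}$$

This holds at $(0,0,0)$.

Suppose that the path leaves a node satisfying (3) along a step, in either direction. The link of type 1 on this step is open, so the word of the step comes from some $\sigma\in Y_{\lambda\mu}$. In particular $\nu_j(\sigma)=a$, and (P1) gives $\sigma=h(z)$. Hence the word is that of $h(z)$, and (3) holds at the other end of the step.

This has a further consequence. If the path crosses a block from one end column to the other with vector $z\in Z$, it uses a step between every two consecutive columns. The links of types 2 and 3 on these steps are open. By (P2), $z$ is listed at both $\lambda$ and $\mu$.

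Suppose next that the path uses a link of junction $i\in[N]$. The second part of (3) is preserved by linearity. For the first part, consider the last time the path used a junction other than $i$, possibly junction $0$. Between that moment and its next use of junction $i$, the path crossed an entire block with some vector $z^\circ\in Z$. So $z^\circ$ is listed at both $\lambda$ and $\mu$. Only junction $i$ has been used since then. The current vector is therefore $z^\circ$ or $z^\circ+e_i$, and both lie in $Z$ by Lemma 5(b). This proves (3).

The last link of the path is open. Thus some $\sigma\in Y_{\lambda\mu}$ with a $\lambda$-accepting first component satisfies $\nu_0(\sigma)=\nu_0(h(z))$, where $z\in Z$. By (P1) we have $\sigma=h(z)$, which contradicts Lemma 5(d). □

Combining Lemmas 3 and 6 gives our first main result.

**Theorem 7** *For every $\epsilon>0$ there is a constant $C$ such that Bulk-Robust Shortest Path is NP-hard to approximate within $n^{1/2-\epsilon}$ on undirected graphs with parallel edges, even when the input size and all weights are at most $n^C$.*

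*Proof* Apply Lemma 3 to $I$ with $r=2p+3$. The resulting instance $J$ satisfies $\theta\le n\le\theta^{2p+4}$. Its size, its weights and the time needed to construct it are $\theta^{O(1)}$, with an exponent depending only on $p$. Since $\theta<2N^2$, the reduction is polynomial.

Put $\tau=2rW(N+1)q^2$. If the system is solvable, then $\mathrm{OPT}(J)\le\tau$. Otherwise

$$\frac{\mathrm{OPT}(J)}\tau\ \ge\ \frac{\theta^{p-2}}{4r(N+1)\ln(4MW)}\ >\ \theta^{p-3},$$

because $N\le\sqrt\theta$ and $\ln(4MW)=O(\log\theta)$. It remains to choose $p$ with $(p-3)/(2p+4)\ge1/2-\epsilon$. □

Parallel edges and weights affect only the exponent.

**Corollary 8** *There is a constant $c>0$ such that Bulk-Robust Shortest Path is NP-hard to approximate within $|J|^c$, and hence within $n^c$, on simple undirected graphs with unit weights.*

*Proof* Use the preceding reduction with $p=4$. Multiply all positive weights by $|E|$, and raise all zero weights to one. The optimum is now either at most $2|E|\tau$ or larger than $\theta|E|\tau$. Replace every edge of weight $w$ by a path of $2w$ unit-weight edges that fail together. This doubles the optimum and makes the graph simple. The gap is $\theta/2$ and the size is $\theta^{O(1)}$. □

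## 4 A tight bound in the number of vertices

The construction of Sect. 3 keeps track of two fingerprints, and each contributes a factor of about $\ell$ to the number of vertices. We now keep track of only one, and hold it fixed along the whole path. The price is a larger number of labels and graphs.

**Lemma 9** *Fix an integer $p\ge4$, and consider a 3-CNF formula with $N$ variables, where $N$ is sufficiently large in terms of $p$. Let $d\ge1$ satisfy $2^d\le2N$, and let $\theta$ be a power of two with*

$$\theta\ge\max\{N^4,\ 2^{\lceil N/2^d\rceil}\}.$$

*In time $\theta^{O(d)}$ one can construct an undirected instance $J$ with $\theta\le n\le\theta^{p+3}$ and a number $\tau>0$, such that $\mathrm{OPT}(J)\le\tau$ if the formula is satisfiable and $\mathrm{OPT}(J)>\theta^{p-3}\tau$ otherwise. The constant in $O(d)$ depends only on $p$.*

*Proof* We may assume that there are at most $8N^3$ clauses. Put $q=\theta^{2p}$ and $\ell=\theta^{p-1}$. Split the variables into groups of size at most $\lceil N/2^d\rceil$, indexed by the points $v\in\{0,1\}^d\subseteq\mathbb F_q^d$. Read as a bit string, an element of $\mathbb F_q$ specifies an assignment to any one group, and every such assignment arises in this way. Let $\Gamma=(q^d-1)/(q-1)$ be the number of lines through a point of $\mathbb F_q^d$.

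*Labels.* A label is a triple $(v,L,g)$, where $v\in\{0,1\}^d$, $L$ is a line through $v$, and $g:L\to\mathbb F_q$ is a polynomial function of degree at most $d$. Every label costs one. The label *satisfies* a clause if the assignment $g(v)$ to group $v$ makes one of its literals true.

*Graphs.* Let $U$ and $D$ be $\mathbb F_2$-vector spaces with $\theta^p$ and $\theta$ elements. There is a graph $H_\omega$ for every $\omega=(z,\pi,\varphi_1,\dots,\varphi_p)$. Here $z\in\mathbb F_q^d\setminus\{0,1\}^d$, the map $\pi:\mathbb F_q\to U$ is a hash function of degree $p$, and the $\varphi_j:\mathbb F_q\to D$ are linear hash functions.

The graph $H_\omega$ consists of parallel *branches* from $s$ to $t$, one for each $a\in U$. A branch is a series of $p$ *rounds*. Round $j$ consists of parallel *strands*, one for each $b\in D$. The strand $(a,j,b)$ is a path with one link for each clause. This link carries the labels $(v,L,g)$ that satisfy the clause and have

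$$z\in L,\qquad\pi(g(z))=a,\qquad\varphi_j(g(z))=b.$$

There are $M\le q^{d+2p+1}$ graphs, each with at most $8N^3p\,\theta^{p+1}\le W:=\theta^{p+2}$ links. Call this instance $I$.

*The satisfiable case.* Encode a satisfying assignment as a map $\{0,1\}^d\to\mathbb F_q$, and let $f$ be its multilinear extension. The restriction of $f$ to any line has degree at most $d$. Buy all labels $(v,L,f|_L)$. In $H_\omega$, the strands $(\pi(f(z)),j,\varphi_j(f(z)))$ for $j\in[p]$ form an open path. Hence $\mathrm{opt}(I)\le2^d\Gamma\le2N\Gamma$.

*The unsatisfiable case.* Let $Y$ be a set of at most $\ell\Gamma$ labels. We show that $Y$ is infeasible. Choose $z\in\mathbb F_q^d$ uniformly, and call $(v,L,g)\in Y$ *active* if $z\in L\setminus\{v\}$. The expected number of active labels is $|Y|(q-1)/q^d\le\ell$. So more than $4\ell$ labels are active with probability at most $1/4$.

Consider the pairs of distinct labels of $Y$ that share both $v$ and $L$, restricted to those $(v,L)$ that occur in at most $4\ell$ labels of $Y$. There are at most $2\ell|Y|$ such pairs. The two polynomials of a pair agree in at most $d$ points. Thus $z$ is a point of agreement of some pair with probability at most

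$$\frac{2\ell^2\Gamma d}{q^d}\le\frac{2\ell^2d}{q-1}\le\frac14.$$

Also, $z\in\{0,1\}^d$ with probability at most $1/4$. We fix a point $z$ that avoids all three events. Then at most $4\ell$ labels are active. Active labels with the same $v$ lie on the same line, and all labels of $Y$ with this $v$ and this line are active. Therefore

$$\text{distinct active labels with the same $v$ have different values at $z$.}\tag{4}$$

Let $A$ be the set of values $g(z)$ of the active labels, so $|A|\le4\ell$. A random $\pi$ maps some $p+1$ elements of $A$ to the same point with probability at most

$$(4\ell)^{p+1}\theta^{-p^2}=4^{p+1}/\theta<1.$$

We fix $\pi$ so that every set $A_a=A\cap\pi^{-1}(a)$ has at most $p$ elements.

A random $\varphi_j$ fails to be injective on $A_a$ with probability at most $p^2/\theta$. So the probability that all $p$ functions fail on some nonempty $A_a$ is at most

$$4\ell\,(p^2/\theta)^p=4p^{2p}/\theta<1.$$

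We fix the functions so that for every $a$, some $\varphi_j$ is injective on $A_a$.

Suppose that $H_\omega$ has an open $s$–$t$ path. It follows one branch $a$ and uses a whole strand in every round. Take a round $j$ with $\varphi_j$ injective on $A_a$. All labels of $Y$ that open links of the strand used in this round are active and have the same value at $z$. By (4), they include at most one label for each group $v$. They therefore define a consistent partial assignment, and this assignment satisfies every clause. This is a contradiction, so $\mathrm{opt}(I)>\ell\Gamma$.

*The gap.* Apply Lemma 3 with $r=p+2$, and put $\tau=2rWN\Gamma$. Then $n=(2p+6)\theta^{p+2}+2\le\theta^{p+3}$. There are $2^d\Gamma q^{d+1}$ labels, so the construction takes time $\theta^{O(d)}$. In the satisfiable case $\mathrm{OPT}(J)\le\tau$. Otherwise

$$\frac{\mathrm{OPT}(J)}\tau\ \ge\ \frac{\theta^{p-2}}{4rN\ln(4MW)}\ >\ \theta^{p-3},$$

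because $N\le\theta^{1/4}$ and $\ln(4MW)=O(d\log\theta)=O(\log^2\theta)$. □

Two choices of $d$ now give our second main result.

**Theorem 10** *Let $\epsilon\in(0,1)$, and consider Bulk-Robust Shortest Path on undirected graphs with parallel edges.*

*(i) Assuming ETH, no polynomial algorithm has approximation ratio $n^{1-\epsilon}|J|^{o(1)}$.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial algorithm has approximation ratio $n^{1-\epsilon}(\log|J|)^{O(1)}$.*

*Proof* Choose $p$ with $(1-\epsilon)(p+3)\le p-4$. On the instances of Lemma 9 we then have $n^{1-\epsilon}\le\theta^{p-4}$. So the algorithm decides satisfiability whenever the second factor of its ratio is at most $\theta$.

(i) Fix any constant $d$ and let $\theta=2^{\lceil N/2^d\rceil}$. Lemma 9 applies for large $N$. Since $\theta\le|J|\le\theta^{O(d)}$, the factor $|J|^{o(1)}$ is at most $\theta$ for large $N$. The reduction and the algorithm together take time $\theta^{c'd}$, where $c'$ does not depend on $d$. Thus 3-SAT can be solved in time $O(2^{c'dN/2^d})$ for every fixed $d$. As $d/2^d$ tends to zero, this contradicts ETH.

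(ii) Let $d=\lceil\log N\rceil$, and let $\theta$ be the smallest power of two with $\theta\ge N^4$. The total running time is $N^{O(\log N)}$, and $(\log|J|)^{O(1)}\le\theta$ for large $N$. □

The instances in part (i) have size polynomial in $n$. Unlike in Theorem 7, the degree of this polynomial depends on the running time of the algorithm being ruled out.

## 5 Survivable network design

A high connectivity requirement can simulate an interdiction set. One adds free paths that occupy exactly the failing resources, and then asks for one further path. We apply this idea of [8,19] to two problems.

In *Vertex-Connectivity Survivable Network Design* we are given an undirected graph with edge weights and a requirement for some pairs of vertices. We seek a cheapest subgraph in which each such pair is joined by the required number of internally vertex-disjoint paths.

In *Rooted Directed Edge-Connectivity* we are given a directed graph with arc weights, a root, a set of terminals and an integer $\kappa$. We seek a cheapest subgraph with $\kappa$ arc-disjoint paths from the root to each terminal.

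**Theorem 11** *There is a constant $c>0$ such that both problems, with the requirements given as part of the input, are NP-hard to approximate within $n^c$ on simple graphs with $n$ vertices.*

*Proof* By Corollary 8, it suffices to reduce undirected Bulk-Robust Shortest Path to each problem in polynomial time while preserving the optimum. We may assume that solutions contain all edges and arcs of weight zero.

*Vertex connectivity.* Subdivide each edge $e$ by a vertex $v_e$, giving one half weight $w(e)$ and the other half weight zero. Add two vertices $s_F,t_F$ for every $F\in\Omega$, and put

$$B_F=\{v_e:e\in F\}\cup\{s_{F'},t_{F'}:F'\in\Omega,\ F'\ne F\}.$$

Using edges of weight zero, join $s_F$ to $s$, join $t_F$ to $t$, and join both $s_F$ and $t_F$ to every vertex of $B_F$. Require $|B_F|+1$ paths between $s_F$ and $t_F$. Solutions correspond to sets $X\subseteq E$ of the same weight.

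If $X\setminus F$ contains an $s$–$t$ path, then this path extends to an $s_F$–$t_F$ path avoiding $B_F$. Together with the paths of length two through $B_F$, it meets the requirement. Conversely, among $|B_F|+1$ internally disjoint paths, one avoids $B_F$. The only neighbors of $s_F$ and $t_F$ outside $B_F$ are $s$ and $t$, respectively. So this path yields an $s$–$t$ path in $X\setminus F$.

*Rooted connectivity.* Add a root $\rho$ and an arc $\rho s$. Replace every edge $e=\{x,y\}$ by new vertices $a_e,b_e,c_e,d_e$ and the arcs

$$\rho a_e,\quad a_eb_e,\quad xb_e,\quad yb_e,\quad b_ec_e,\quad c_ed_e,\quad d_ex,\quad d_ey.$$

For each $F\in\Omega$ add a terminal $t_F$. It receives arcs from $t$, from $c_e$ for each $e\in F$, and from $a_e$ for each $e\notin F$. The arc $c_ed_e$ has weight $w(e)$, and all other arcs have weight zero. Put $\kappa=|E|+1$. A solution corresponds to the set $X$ of edges $e$ for which it contains $c_ed_e$.

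If $X\setminus F$ contains an $s$–$t$ path, this path gives one path from $\rho$ to $t_F$. The others are $\rho,a_e,t_F$ for $e\notin F$ and $\rho,a_e,b_e,c_e,t_F$ for $e\in F$. All these paths are arc-disjoint.

Conversely, $\kappa$ arc-disjoint paths from $\rho$ to $t_F$ use every arc leaving $\rho$. Terminals have no outgoing arcs, so for $e\in F$ the path starting with $\rho a_e$ must use $b_ec_e$. The path starting with $\rho s$ therefore visits no $c_e$ with $e\in F$. It also visits no $a_e$. Hence it enters $t_F$ from $t$, and it traces an $s$–$t$ walk in $X\setminus F$. □

## 6 Conclusion and future work

Without a bound on the width, protecting one path is far harder than protecting a spanning tree. The tree problem has a logarithmic approximation [2], while the path problem is NP-hard to approximate within a fixed power of the input size. Under ETH, and with parallel edges allowed, the linear dependence on $n$ achieved by randomized rounding is essentially the best possible. Good approximations for Bulk-Robust paths must therefore use some restriction on the graph or the scenarios.

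Several questions remain open.

- Is a ratio of $n^{1-\epsilon}$ NP-hard on instances of size polynomial in $n$? Our NP-hardness proof stops at $n^{1/2-\epsilon}$.
- What is the right exponent for simple graphs? Corollary 8 gives only a small constant, which we have not optimized.
- Which families of large interdiction sets admit polylogarithmic guarantees? Our scenarios rewire the graph freely, which failures in a physical network may be unable to do.
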